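# The logarithmic convergence rate of an iterative algorithm for the split variational inequality and fixed point problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the residual of the algorithm of Yao, Liou and Yao for the split variational inequality and fixed point problem under a nonlinear transformation. The step sizes are constant and the viscosity weights decrease polynomially. For a $\kappa$-Lipschitz pseudocontractive operator, the residual of the $n$th iterate is $O((\log n)^{-b})$ for every $b$ below an explicit number $b(\kappa)$. If $\kappa>1$ and $\kappa(1+d)\le 3/2$, where $d$ is the inner Ishikawa step, we construct examples showing that $b(\kappa)$ cannot be increased under the hypotheses of their theorem. For all other admissible steps with $\kappa>1$, it can be increased by at most $2$.

**Keywords:** Split problem, variational inequality, pseudocontractive mappings, asymptotic regularity, lower bound.

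**2020 MSC:** 47J25, 47H09, 49J40, 65K15.

## 1. Introduction

Let $\mathcal C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. A split problem asks for a point of one set whose image under a given transformation lies in another. For linear transformations, such problems go back to Censor and Elfving [5]. Yao, Liou and Yao [15] allowed a nonlinear transformation $\Psi:\mathcal C\to\mathcal C$. Given $\mathcal B:\mathcal C\to\mathcal H$ and a $\kappa$-Lipschitz pseudocontraction $\mathcal T:\mathcal C\to\mathcal C$, they looked for $x^\dagger\in\mathcal C$ with

$$\langle \mathcal Bx^\dagger,\Psi(x)-\Psi(x^\dagger)\rangle\ge0\quad\forall x\in\mathcal C,\qquad \Psi(x^\dagger)\in \operatorname{Fix}(\mathcal T).\tag{1.1}$$

Their algorithm follows a projected viscosity step by the Ishikawa operator [9]

$$E=(1-s)I+s\,\mathcal T\big((1-d)I+d\,\mathcal T\big),\qquad 0<s<d<\frac1{1+\sqrt{1+\kappa^2}}.\tag{1.2}$$

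They proved strong convergence, without a rate.

Polynomial rates for the residual are known for many related methods. See Baillon and Bruck [2] and Cominetti et al. [6] for the Mann iteration, and Leuştean and Pinto [13] for a Halpern–Mann iteration with two nonexpansive operators. For the last iterate of the extragradient method, see Golowich et al. [7], Gorbunov et al. [8] and Cai et al. [4]. The rate in [8] holds although, as shown there, the extragradient operator need not be nonexpansive. For Lipschitz pseudocontractions, Körnlein and Kohlenbach [12] obtained residual rates for Bruck's iteration. For the Ishikawa iteration, Leuştean, Radu and Sipoş [14] obtained bounds for the best iterate and, on compact sets, rates of metastability.

In this article we ask how far the theorem of [15] can be made quantitative. The answer is governed by the number $b(\kappa)>0$ defined by

$$2^{b(\kappa)}+2^{-b(\kappa)}=\frac{2d(1-d)-s(1-\kappa^2d^2)}{\kappa d^2\sqrt{1-2s}}.\tag{1.3}$$

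Take constant steps and weights such as $\alpha_n=(n+1)^{-\nu}$ with $0<\nu\le1$. We prove that the residual is at most $(\log n)^{-b(\kappa)+o(1)}$. This exponent is optimal when $1<\kappa\le 3/(2+2d)$, and it is within $2$ of the optimal one for every $\kappa>1$. For $\kappa=1$, by contrast, the rate is polynomial.

Both bounds come from one mechanism. The operator $E$ can expand some directions while it contracts others, and the gain is at most $4^{-b(\kappa)}$ times the loss. What is gained during $W$ steps can be released in about $\sqrt W$ steps. This can be repeated about $\log_2\log n$ times.

## 2. Preliminaries

We write $\Delta$ for the difference of the values of a quantity at two points or two times. The letter $C$ denotes constants that may change from line to line.

**Definition 2.1.** An operator $F$ is *monotone* if $\langle\Delta F,\Delta x\rangle\ge0$, and *$\delta$-strongly monotone* if $\langle\Delta F,\Delta x\rangle\ge\delta\|\Delta x\|^2$. It is *$\alpha$-inverse strongly $\Psi$-monotone* if $\langle\Delta F,\Delta\Psi\rangle\ge\alpha\|\Delta F\|^2$. We omit $\Psi$ when $\Psi=I$.

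**Definition 2.2.** An operator $\mathcal T$ is *pseudocontractive* if $I-\mathcal T$ is monotone.

**Lemma 2.3** ([3, Chapter 4]). *Let $\mathcal A:\mathcal C\to\mathcal H$ be $\beta$-inverse strongly monotone with $\beta>1/2$, and let $\mathcal U=\operatorname{proj}_{\mathcal C}(I-\mathcal A)$. There is $c_\beta>0$, depending only on $\beta$, such that $\|\Delta\mathcal U\|^2\le\|\Delta x\|^2-c_\beta\|\Delta(I-\mathcal U)\|^2$.*

The next lemma is Kirszbraun's theorem applied to $I-2\beta\mathcal A$.

**Lemma 2.4** ([11]). *A $\beta$-inverse strongly monotone operator $\mathcal A$ on a subset of a Euclidean space has a $\beta$-inverse strongly monotone extension to the whole space.*

From now on, $s$ and $d$ satisfy (1.2). The upper bound on $d$ says that $1-2d>\kappa^2d^2$. Put

$$\mathcal D(a,g)=2sd\langle a,g\rangle-2sd^2\|a\|^2-s^2\|g\|^2 .$$

We need a two-point version of [15, Lemma 2.4].

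**Lemma 2.5.** *There are numbers $\rho=\rho(\kappa)\in(0,\kappa d)$ and $m_+>m_->0$, with $m_-/m_+=4^{-b(\kappa)}$, such that*

$$\mathcal D(a,g)=m_+\|a-\rho f\|^2-m_-\|f-\rho a\|^2,\qquad f=\frac{a-g}{\kappa d}.\tag{2.1}$$

*Let $\mathcal T:\mathcal C\to\mathcal C$ be a $\kappa$-Lipschitz pseudocontraction. For $u\in\mathcal C$, put $a=u-\mathcal Tu$ and $g=u-\mathcal T(u-da)$. Then*

$$\|\Delta Eu\|^2\le\|\Delta u\|^2-\mathcal D(\Delta a,\Delta g),\qquad \|f\|\le\|a\|,\qquad\|f-\rho a\|\le\|a-\rho f\|.\tag{2.2}$$

*Proof.* Let $k=\kappa d<1$. We have $\mathcal D=A_1\|a\|^2-2A_2\langle a,f\rangle-A_3\|f\|^2$, where
$$A_1=2sd(1-d)-s^2,\qquad A_2=s(d-s)k,\qquad A_3=s^2k^2 .$$
Since
$$A_1-A_3=s(d-s)(1+k^2)+sd(1-2d-k^2)>A_2(k+1/k),$$
the equation $\rho+1/\rho=(A_1-A_3)/A_2$ has a root $\rho\in(0,k)$. Define $m_\pm$ by $m_+-m_-=A_2/\rho$ and $m_++m_-=(A_1+A_3)/(1-\rho^2)$. Then (2.1) holds. Comparing determinants gives
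$$m_+m_-(1-\rho^2)^2=A_1A_3+A_2^2=s^2k^2d^2(1-2s).$$
Hence $m_+>m_->0$, and $(m_++m_-)/\sqrt{m_+m_-}$ is the right side of (1.3).

Monotonicity of $I-\mathcal T$ gives $\langle\Delta a,\Delta u\rangle\ge0$ and $\langle\Delta g-d\Delta a,\Delta u-d\Delta a\rangle\ge0$. Thus
$$\langle\Delta g,\Delta u\rangle\ge d\langle\Delta a,\Delta g\rangle-d^2\|\Delta a\|^2.$$
As $Eu=u-sg$, the first inequality in (2.2) follows. The second is the Lipschitz condition at $u$ and $u-da$. The third follows from $\|a-\rho f\|^2-\|f-\rho a\|^2=(1-\rho^2)(\|a\|^2-\|f\|^2)$. $\square$

The next two lemmas produce operators for which (2.2) is nearly an equality. Fix numbers $\mu,h,\rho$ with

$$\mu\ge1,\qquad h\ge1,\qquad\rho>0,\qquad \mu+\rho\le\tfrac32,\qquad h-1+h\mu<\kappa.\tag{2.3}$$

On $Z=\mathbb R\times\mathbb R^m$, where $m\ge0$, define
$$\mathcal K=\{(p,q):\|q\|\le\rho p\},\qquad J(p,q)=h\big((1+\mu\rho)p,\,(1+\mu/\rho)q\big).$$

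**Lemma 2.6.** *There are $\kappa_1\in[1,\kappa)$ and a monotone Lipschitz operator $G=(G_1,G_2):\mathcal K\times Z\to Z\times Z$ such that, for all $Q\in\mathcal K$,*
$$G(Q,0)=0,\qquad G(Q,Q)=(-JQ,JQ),$$
*and $\zeta\mapsto\zeta-G_2(Q,\zeta)$ is $\kappa_1$-Lipschitz. The number $\kappa_1$ and the Lipschitz bound for $G$ do not depend on $m$.*

*Proof.* All constants in this proof are independent of $m$.

**Step 1. The section $p=1$.** For $y\in\mathbb R^m$ with $\|y\|\le1$ and $\eta=(t,v)\in Z$, put
$$W=1-\|y\|^2,\qquad \xi=\big(\tfrac1{10}\langle y,v\rangle,\ ty+Wv\big),\qquad\zeta=\eta+\rho\xi .$$
The symmetric matrix $\begin{pmatrix}0&y^*\\y&WI\end{pmatrix}$ has its eigenvalues in $\{1,-\|y\|^2,W\}$, so $\|\xi\|\le\|\eta\|$. Since $\rho\le1/2$, we may use either $(y,\eta)$ or $(y,\zeta)$ as coordinates.

Let $A=1+\mu\rho$ and $B=\mu+\rho$. Define $\Gamma(y,\zeta)=(\Gamma_1,\Gamma_2)$ by
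$$\Gamma_1=(\rho A+B)(\|v\|^2y-tv)-\rho B(t^2y+2tWv),\qquad \Gamma_2=A\eta+B\xi.$$
The vector $\Gamma_2-\zeta=\mu(\rho\eta+\xi)$ is linear in $\zeta$. Its norm is at most $\mu\|\zeta\|$, because $\|\xi\|\le\|\eta\|$.

Let dots denote derivatives along a curve. We have
$$\langle\dot\Gamma_2,\dot\zeta\rangle=A\|\dot\eta\|^2+(\rho A+B)\langle\dot\eta,\dot\xi\rangle+\rho B\|\dot\xi\|^2 .$$
Direct differentiation gives
$$\langle\dot\eta,\dot\xi\rangle+\langle(\|v\|^2y-tv)^{\cdot},\dot y\rangle=\tfrac{11}{10}\dot t\langle y,\dot v\rangle-\tfrac9{10}\dot t\langle v,\dot y\rangle+W\|\dot v\|^2+\|v\|^2\|\dot y\|^2$$
and
$$\|\dot\xi\|^2-\langle(t^2y+2tWv)^{\cdot},\dot y\rangle\ge\|\dot ty+(Wv)^{\cdot}\|^2-2W\dot t\langle v,\dot y\rangle .$$
Put $K=\rho+B/A$. Since $1\le B/A\le\mu$, condition (2.3) gives $1\le K\le3/2$ and $\rho B/A\le1/2$. Therefore $A^{-1}\langle\dot\Gamma,(\dot y,\dot\zeta)\rangle$ is at least
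$$\dot t^2+(1+KW)\|\dot v\|^2+K\|v\|^2\|\dot y\|^2-1.1K\sqrt{1-W}\,|\dot t|\|\dot v\|-(0.9K+W)|\dot t|\|v\|\|\dot y\| .$$
This quadratic form in $(|\dot t|,\|\dot v\|,\|v\|\|\dot y\|)$ is positive definite if
$$\frac{1.21K^2(1-W)}{1+KW}+\frac{(0.9K+W)^2}{K}<4 .$$
The left side is convex in $W\in[0,1]$. It is at most $3.9375$ at $W=0$ and at most $3.69$ at $W=1$. Hence, for some $c_0>0$,

$$\langle\dot\Gamma,(\dot y,\dot\zeta)\rangle\ge c_0\mathcal N^2,\qquad\mathcal N^2:=\|\dot\eta\|^2+\|v\|^2\|\dot y\|^2.\tag{2.4}$$

**Step 2. Truncation.** Let $\varepsilon>0$ be small and let $R=4\exp(\varepsilon^{-2})$. Put $\psi(r)=1$ for $r\le4$ and $\psi(r)=(1-\varepsilon^2\log(r/4))_+$ for $r\ge4$. Put $\varphi(r)=r+\varepsilon(r-2)_+$ for $r\le R$ and $\varphi(r)=\varphi(R)$ for $r\ge R$. With $\Xi=\Gamma-(0,\zeta)$ and $r=\|\zeta\|$, define
$$\widetilde\Gamma=\big(0,\varphi(r)\zeta/r\big)+\psi(r)^2\,\Xi .$$
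This map is locally Lipschitz and equals $\Gamma$ for $r\le2$. Its derivative has a nonnegative quadratic form for $r<4$ and for $r>R$.

Let $4<r<R$. We have $\|\Xi_1\|\le Cr^2$ and $\|\Xi_2\|\le\mu r$. The identity $\dot\zeta=\dot\eta+\rho\dot\xi$ gives $\rho|t|\|\dot y\|\le\|\dot\zeta\|+C\mathcal N$, and so $r\|\dot y\|\le C(\mathcal N+\|\dot\zeta\|)$. By (2.4),
$$\langle\dot{\widetilde\Gamma},(\dot y,\dot\zeta)\rangle\ge c_0\psi^2\mathcal N^2+\tfrac\varepsilon2\|\dot\zeta\|^2-C\varepsilon^2\psi\|\dot\zeta\|(\mathcal N+\|\dot\zeta\|)\ge0$$
for small $\varepsilon$. Thus $\widetilde\Gamma$ is monotone.

For $r<R$ we have $\|\partial_\zeta\widetilde\Gamma_2-I\|\le\mu+C\varepsilon$. For $r>R$ the matrix $\partial_\zeta\widetilde\Gamma_2$ is symmetric with spectrum in $[0,1+\varepsilon]$. Hence $\zeta-h\widetilde\Gamma_2$ is $\kappa_1$-Lipschitz in $\zeta$, with $\kappa_1=h-1+h\mu+C\varepsilon$. Fix $\varepsilon$ so small that also $\kappa_1<\kappa$.

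**Step 3. Extension to the cone.** For $x=(q,\zeta)$ with $\|q\|\le\rho$, put
$$H(x)=h\big(\rho^{-1}\widetilde\Gamma_1,\widetilde\Gamma_2\big)(q/\rho,\zeta).$$
This operator is monotone. For $p>0$, define
$$G(p,px)=p\big(-\langle H(x),x\rangle,\ H(x)\big),$$
where $G_2$ is the $\zeta$-component. This is the classical homogenization behind the projective invariance of infinitesimal rigidity (see [10]). It gives
$$\langle G(p,px)-G(p',p'x'),(p,px)-(p',p'x')\rangle=pp'\langle H(x)-H(x'),x-x'\rangle\ge0 .$$

The derivative of $G$ is homogeneous of degree zero, and it is bounded where $\|\zeta\|\le Rp$. Elsewhere,
$$G(p,q,\zeta)=h\varphi(R)\big(-\|\zeta\|,0,p\zeta/\|\zeta\|\big),$$
which also has a bounded derivative. So $G$ is Lipschitz and extends continuously to $p=0$. Homogeneity preserves the bound $\kappa_1$.

On the section $p=1$, the points $\zeta=0$ and $\zeta=(1,\rho y)$ correspond to $\eta=0$ and $\eta=(1,0)$. There $\Gamma$ equals $0$ and $(-\rho By,(A,By))$, respectively. This gives the stated values of $G$. $\square$

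Let $\mathbf c=(1+d)I-dJ$. Its values on the two factors of $Z$ are

$$c_+=1+d-dh(1+\mu\rho),\qquad c_-=1+d-dh(1+\mu/\rho).\tag{2.5}$$

**Lemma 2.7.** *For every small $\varepsilon>0$ there is $\theta_*\in(0,\varepsilon]$, independent of $m$, with the following property. Let $\Theta$ be a diagonal operator on $Z$ with entries in $[0,\theta_*]$. Define linear maps from $Z$ to $Z\times Z$ by*
$$\iota X=(X,\varepsilon\Theta X),\qquad \mathcal EX=\big(X-sd(\mathbf c-d+\varepsilon J)\Theta^2X,\ (\varepsilon+\varepsilon sd-s\mathbf c)\Theta X\big).$$
*Then there is a $\kappa$-Lipschitz pseudocontraction $\mathcal T$ on $Z\times Z$, with $\mathcal T0=0$, such that*
$$(I-\mathcal T)\iota X=(0,\Theta X)\quad\text{and}\quad E\iota X=\mathcal EX\qquad\text{whenever }\Theta X\in\mathcal K .$$

*Proof.* Let $\pi=\operatorname{proj}_{\mathcal K}$. For $\Lambda>0$, put
$$\overline G(Q,\zeta)=G(\pi Q,\zeta)+(\Lambda(Q-\pi Q),0).$$
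Since $G$ is monotone and $I-\pi$ is firmly nonexpansive,
$$\langle\Delta\overline G,\Delta(Q,\zeta)\rangle\ge\langle\Delta G_1,\Delta(Q-\pi Q)\rangle+\Lambda\|\Delta(Q-\pi Q)\|^2\ge-\frac C\Lambda\|\Delta(Q,\zeta)\|^2 .$$
Let $M(Q,\zeta)=(dQ,\varepsilon Q-\zeta)$ and
$$\Phi(Q,\zeta)=\big(\varepsilon Q-\zeta,\ Q+\varepsilon(\zeta-\varepsilon Q)\big)+M^*\overline G(M(Q,\zeta)).$$
The first term is $\varepsilon/2$-strongly monotone, so we can fix $\Lambda$ for which $\Phi$ is monotone. Moreover, $\zeta-\Phi_2$ is $(\kappa_1+\varepsilon)$-Lipschitz in $\zeta$.

Put $F(X,\zeta)=(\Theta\Phi_1(\Theta X,\zeta),\Phi_2(\Theta X,\zeta))$ and $\mathcal T=I-F$. Then $F$ is monotone, and
$$\operatorname{Lip}(\mathcal T)\le\kappa_1+\varepsilon+2\theta_*\operatorname{Lip}(\Phi)\le\kappa$$
if first $\varepsilon$ and then $\theta_*$ are small.

Let $u=\iota X$ and $Q=\Theta X\in\mathcal K$. Lemma 2.6 gives $Fu=(0,Q)$. At $y=u-dFu=(X,(\varepsilon-d)Q)$ it gives
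$$Fy=\big(d(I-dJ+\varepsilon J)\Theta Q,\ (I-dJ-\varepsilon d)Q\big).$$
It remains to substitute these values into $Eu=u-s(dFu+Fy)$. $\square$

## 3. Main results

We work with the problem of [15] and with its algorithm for constant steps.

**Problem 3.1.** Let $\Psi:\mathcal C\to\mathcal C$ be weakly continuous, $\delta$-strongly monotone and onto. Let $\mathcal B:\mathcal C\to\mathcal H$ be $\alpha$-inverse strongly $\Psi$-monotone, and let $\mathcal T:\mathcal C\to\mathcal C$ be a $\kappa$-Lipschitz pseudocontraction with $\kappa\ge1$. We seek a solution of (1.1), and we assume that a solution $x^\dagger$ exists.

**Algorithm 3.2.** Let $\phi:\mathcal C\to\mathcal H$ be $L$-Lipschitz and let $\sigma>0$. Starting from $x_0\in\mathcal C$, compute

$$\begin{cases}u_n=\operatorname{proj}_{\mathcal C}\big[\alpha_n\sigma\phi(x_n)+(1-\alpha_n)(\Psi(x_n)-\gamma\mathcal Bx_n)\big],\\ \Psi(x_{n+1})=\vartheta\Psi(x_n)+(1-\vartheta)Eu_n .\end{cases}\tag{3.1}$$

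We impose the following conditions.

- (C1) The sequence $\{\alpha_n\}\subset[0,1]$ is nonincreasing and $\sum\alpha_n=\infty$. For some $\nu\in(0,1]$ and all large $n$, we have $\alpha_n\le n^{-\nu}$ and $\alpha_{n-1}-\alpha_n\ge n^{-3}$.
- (C2) $0<\vartheta<1$ and $0<s<d<1/(1+\sqrt{1+\kappa^2})$.
- (C3) $0<\gamma<2\alpha$ and $L\sigma<\delta<2\alpha$.

These imply the hypotheses of [15, Theorem 3.3], so $\{x_n\}$ converges strongly. Condition (C1) holds for $\alpha_n=(n+1)^{-\nu}$. We measure progress by the residual
$$r(x)=\|\Psi(x)-\operatorname{proj}_{\mathcal C}[\Psi(x)-\gamma\mathcal Bx]\|+\|\Psi(x)-\mathcal T\Psi(x)\|,$$
which vanishes exactly at the solutions of (1.1).

**Theorem 3.3.** *Assume (C1)–(C3). For every $0<b<b(\kappa)$,*
$$r(x_n)\le C(\log n)^{-b},\qquad n\ge2 .$$
*The constant depends only on $b,\kappa,s,d,\vartheta,\gamma/\alpha$, the sequence $\{\alpha_n\}$ and an upper bound for*
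$$R=\max\Big\{\|\Psi(x_0)-\Psi(x^\dagger)\|,\ \frac{\|\sigma\phi(x^\dagger)-\Psi(x^\dagger)\|+2\alpha\|\mathcal Bx^\dagger\|}{1-\sigma L/\delta}\Big\}.$$

*Proof.* Put $w_n=\Psi(x_n)$, $p=\Psi(x^\dagger)$, $\mathcal A=\gamma\mathcal B\circ\Psi^{-1}$ and $\mathcal U=\operatorname{proj}_{\mathcal C}(I-\mathcal A)$. The operator $\mathcal A$ is $\beta$-inverse strongly monotone with $\beta=\alpha/\gamma>1/2$. By the induction following [15, (3.10)], $\|w_n-p\|\le R$. Consequently $\|u_n-\mathcal Uw_n\|\le3R\alpha_n$.

Let $a_n,f_n$ be the vectors of Lemma 2.5 at $u_n$. Put $\lambda=4^{-b(\kappa)}$ and
$$P_n=\sqrt{1-\vartheta}\,\big(\sqrt{m_+}(a_n-\rho f_n),\ \sqrt{c_\beta}(w_n-\mathcal Uw_n)\big),\qquad Q_n=\sqrt{(1-\vartheta)m_-}\,(f_n-\rho a_n).$$
Then $\|Q_n\|^2\le\lambda\|P_n\|^2$. Hence $e_n:=\|P_n\|^2-\|Q_n\|^2$ satisfies

$$\|P_n\|^2\le\frac{e_n}{1-\lambda},\qquad\|Q_n\|^2\le\frac{\lambda e_n}{1-\lambda},\qquad r(x_n)+\|w_{n+1}-w_n\|\le C(\sqrt{e_n}+\alpha_n).\tag{3.2}$$

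The last estimate uses $\|a_n-\rho f_n\|\ge(1-\rho)\|a_n\|$. Lemmas 2.3 and 2.5 and the convexity of $\|\cdot\|^2$ give

$$\|w_{i+1}-w_{j+1}\|^2\le\|w_i-w_j\|^2-\|P_i-P_j\|^2+\|Q_i-Q_j\|^2+C(\alpha_i+\alpha_j),\tag{3.3}$$

$$\|w_{i+1}-p\|^2\le\|w_i-p\|^2-e_i+C\alpha_i.\tag{3.4}$$

Fix a large $N$ and put $M=(N/2)^\nu$, so that $\alpha_t\le1/M$ for $t\ge N-M$. Define
$$D(x)=\sum_{N-x\le t<N}e_t .$$
By (3.4), $D(M)\le C$.

Let $0<\varepsilon\le1/10$ and let $h$ be a large integer with $h^4\le M$. Put
$$n=N-h,\qquad H=h^{1+\varepsilon},\qquad\ell=\lceil h^{1+2\varepsilon}\rceil,\qquad m=\lceil\ell^2h^\varepsilon\rceil .$$
We claim that

$$D(h)\le\lambda D(h+m)+C_0\big(D(h+\ell)-D(h)\big)+Ch^{-\varepsilon/2},\tag{3.5}$$

with constants independent of $\varepsilon$.

To prove this, we average (3.3) along the orbit, in the spirit of Baillon's ergodic theorem [1]. Let $j,j'$ be independent random integers with
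$$\mathbb P(j=l)=\mathbb P(j'=l)=H^{-1}(1-1/H)^l,\qquad l\ge0.$$
Put $w_t=w_0$ for $t<0$, and let $\Omega(l)=\|w_n-w_{n-l}\|^2\le4R^2$. The event $\max\{j,j'\}>\ell$ has probability at most $2h^{-\varepsilon}$. Its contribution is included in the error terms below.

**Step 1. A lower bound for $\mathbb E\,\Omega(j)$.** For $j\le\ell$, sum (3.3) over the pairs $(t,t-j)$ with $n\le t<N$. The Cauchy–Schwarz inequality gives
$$D(h)-C\Big(\sum_{n\le t<N}e_{t-j}\Big)^{1/2}\le\Omega(j)-\|w_N-w_{N-j}\|^2+Ch/M .$$
On the event $j\le\ell$, the sum in parentheses has expectation at most $Ch/H$.

We have $\mathbb P(j\ge h)\ge1-h/H$. Conditionally on $j\ge h$, the variable $j-h$ has the law of $j$. Therefore
$$\mathbb E\|w_N-w_{N-j}\|^2\ge\mathbb E\|w_N-w_{n-j}\|^2-Ch^{-\varepsilon}\ge\tfrac12\mathbb E\|w_{n-j}-w_{n-j'}\|^2-Ch^{-\varepsilon}.$$
For $j,j'\le\ell$, apply (3.3) $\min\{j,j'\}$ times to get
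$$\Omega(|j-j'|)\le\|w_{n-j}-w_{n-j'}\|^2+C\big(D(h+\ell)-D(h)\big)+C\ell/M .$$
For $l\ge1$,
$$\mathbb P(|j-j'|=l)=\frac{2}{2-1/H}\,\mathbb P(j=l)\ge\mathbb P(j=l).$$
As $\Omega(0)=0$, it follows that $\mathbb E\,\Omega(|j-j'|)\ge\mathbb E\,\Omega(j)$. Combining these estimates, we obtain

$$D(h)\le\tfrac12\mathbb E\,\Omega(j)+C\big(D(h+\ell)-D(h)\big)+Ch^{-\varepsilon/2}.\tag{3.6}$$

**Step 2. An upper bound for $\mathbb E\,\Omega(j)$.** By the pigeonhole principle, there is a block $[t_0-\ell,t_0)\subset[n-m,n)$ on which $\sum e_t\le C\ell/m$. By (3.2), $\|w_{t_0}-w_{t_0-j}\|^2\le Ch^{-\varepsilon}$ for $j\le\ell$.

Let $\widetilde Q_t=Q_t$ for $t_0-\ell\le t<n$, and let $\widetilde Q_t=0$ otherwise. Summing (3.3) gives, for $j\le\ell$,
$$\Omega(j)\le Ch^{-\varepsilon}+\sum_{t\in\mathbb Z}\|\widetilde Q_t-\widetilde Q_{t-j}\|^2 .$$
The characteristic function $H^{-1}/(1-(1-1/H)e^{\mathrm i\tau})$ of $j$ has positive real part. By Parseval's identity, $\mathbb E\sum_t\langle\widetilde Q_t,\widetilde Q_{t-j}\rangle\ge0$. Hence
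$$\tfrac12\mathbb E\,\Omega(j)\le Ch^{-\varepsilon}+\sum_t\|\widetilde Q_t\|^2\le Ch^{-\varepsilon}+\frac\lambda{1-\lambda}\big(D(h+m)-D(h)\big).$$
Insert this into (3.6) and multiply by $1-\lambda$. This proves (3.5).

**Step 3. Iteration.** Choose $a\in(2b,2b(\kappa))$, so that $\lambda2^a<1$. Choose an integer $K\ge3$ so large that $q=2^{1/K}$ satisfies
$$\lambda q^{a(K+1)}+C_0q^a\le1+C_0 .$$
Put $\varepsilon=(q-1)/3$, $h_0=\lceil(\log N)^{2a/\varepsilon}\rceil$ and $h_i=\lceil h_0^{q^i}\rceil$. Let $i_*$ be the largest index with $h_{i_*}^4\le M$. Then $h_{i_*+K+1}\le M$.

Since $1+2\varepsilon<q$ and $2+5\varepsilon<2q$, inequality (3.5) gives, for large $N$ and $i\le i_*$,
$$(1+C_0)D(h_i)\le\lambda D(h_{i+K+1})+C_0D(h_{i+1})+Ch_0^{-\varepsilon/2}.$$
Backward induction, starting from the indices $i_*<i\le i_*+K+1$, yields
$$D(h_i)\le D(M)q^{a(i-i_*)}+\frac{C}{1-\lambda}h_0^{-\varepsilon/2}.$$
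As $q^{-i_*}\le C\log h_0/\log M$, we conclude that
$$e_{N-1}\le D(h_0)\le C(\log\log N/\log N)^a.$$
The theorem follows from (3.2). $\square$

We now show how little this estimate can be improved. Put
$$\kappa_0=\begin{cases}\kappa,&\text{if }\kappa(1+d)\le3/2,\\(1+\kappa)/2,&\text{otherwise.}\end{cases}$$

**Theorem 3.4.** *Let $\kappa>1$ and $\gamma,\sigma>0$, and assume (C1) and (C2). Let $\mathcal C=\mathcal H=\ell^2$, and let $\Psi$ be any transformation allowed in Problem 3.1.*

(i) *Let $b>b(\kappa_0)$. For every $\alpha>\gamma/2$ sufficiently close to $\gamma/2$, there are $\mathcal B$ and $\mathcal T$ as in Problem 3.1, a constant map $\phi$ and a point $x_0$ such that (C3) holds and*

$$\limsup_{n\to\infty}\,(\log n)^b\,r(x_n)=\infty.\tag{3.7}$$

(ii) *For every $\alpha>\gamma/2$, the same conclusion holds with some finite $b$.*

*Proof.* Put $\chi=2\alpha/\gamma-1>0$ and
$$\mathcal D_\chi(c)=2sd(c-d)-(1-\chi)s^2c^2 .$$

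**Step 1. Choice of constants.** We choose $\mu,h,\rho$ satisfying (2.3), and numbers $D>0$ and $\lambda\in(0,1)$, such that

$$\mathcal D_\chi(c_+)<D,\qquad\mathcal D_\chi(c_-)<-\lambda D/\rho^2,\qquad\lambda>4^{-b}.\tag{3.8}$$

For (i), take $\bar\kappa\in(1,\kappa_0)$ with $b(\bar\kappa)<b$. Let $\rho$ and $m_\pm$ be given by Lemma 2.5 for $\bar\kappa$. Put $(\mu,h)=(\bar\kappa,1)$ if $\kappa_0=\kappa$, and $(\mu,h)=(1,\bar\kappa)$ otherwise. Since $\rho<\bar\kappa d$ and $d<1/(1+\kappa)$, condition (2.3) holds in both cases.

By (2.5), $c_+\le1-\bar\kappa d\rho$ and $c_-\le1-\bar\kappa d/\rho$. The function $\mathcal D_0(c)=\mathcal D(1,c)$ increases on $(-\infty,1]$, so (2.1) gives
$$\mathcal D_0(c_+)\le m_+(1-\rho^2)^2,\qquad\mathcal D_0(c_-)\le-m_-(1-\rho^2)^2/\rho^2 .$$
Take $\lambda\in(4^{-b},m_-/m_+)$ and $D$ slightly larger than $m_+(1-\rho^2)^2$. Then (3.8) holds for all small $\chi$.

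For (ii), take $\mu=h=1$ and $\rho=d$. Then $c_-=0$ and $\mathcal D_\chi(0)=-2sd^2<0$. We obtain (3.8) by choosing $D$ large, then $\lambda$ small, then $b$ large.

**Step 2. Reduction to a finite sequence.** A *scheme* consists of the following data.

- A Euclidean space whose coordinates are partitioned into blocks $\{p_j\}\cup I_j$, $0\le j\le K$, with $I_K=\emptyset$.
- A weight $\omega_i\in[0,\omega_*]$ for each coordinate. The constant $\omega_*>0$ is fixed below.
- Vectors $X_n,B_n,U_n$ for $0\le n\le N$, with $\|X_0\|=1$ and

$$U_n=\alpha_nX_0+(1-\alpha_n)(X_n-B_n),\qquad X_{n+1}=\vartheta X_n+(1-\vartheta)U_n.\tag{3.9}$$

We add an index $*$ with $X_*=B_*=0$, and we require two conditions.

(S1) For all $n,n'\in\{0,\dots,N,*\}$,
$$S(n,n'):=2\langle\Delta X,\Delta B\rangle-(2+\chi)\|\Delta B\|^2-\sum_j\omega_{p_j}(\Delta X_{p_j})^2+\sum_j\sum_{i\in I_j}\omega_i(\Delta X_i)^2\ge0 .$$

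(S2) For all $n\le N$ and all $j$, we have $U_{n,p_j}\ge0$ and $\sum_{i\in I_j}\omega_iU_{n,i}^2\le\lambda\omega_{p_j}U_{n,p_j}^2$.

We show that every scheme is realized by (3.1) with $\Psi=I$. Define a diagonal operator $\Theta\ge0$ by
$$\theta_{p_j}^2=\omega_{p_j}/D,\qquad \theta_i^2=\rho^2\omega_i/(\lambda D)\quad(i\in I_j).$$
Given $\varepsilon$, choose $\omega_*$ so that all $\theta_i\le\theta_*$. Apply Lemma 2.7 to each block, and denote the direct sums again by $\mathcal T,\iota,\mathcal E$. Put
$$w_n=\mathcal EX_n,\qquad\mathcal Aw_n=\mathcal EX_n-\iota(X_n-B_n).$$

Write $X=\Delta X$ and $B=\Delta B$, and let $c_i\in\{c_+,c_-\}$ be the entries of $\mathbf c$. Up to errors of size at most $C\varepsilon(\|B\|^2+\|\Theta X\|^2)$, with $C$ independent of $\varepsilon$ and of the scheme,
$$\begin{aligned}\|\Delta w\|^2&\approx\|X\|^2-\textstyle\sum_i\mathcal D_0(c_i)\theta_i^2X_i^2,\\ \|\Delta w-\Delta\mathcal A\|^2&\approx\|X-B\|^2,\\ \|\Delta\mathcal A\|^2&\approx\|B\|^2+s^2\textstyle\sum_ic_i^2\theta_i^2X_i^2 .\end{aligned}$$
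The inequalities (3.8) are strict. So we can fix $\varepsilon$, and with it $\omega_*$, such that for every scheme
$$2\langle\Delta\mathcal A,\Delta w\rangle-(1+\chi)\|\Delta\mathcal A\|^2=\|\Delta w\|^2-\|\Delta w-\Delta\mathcal A\|^2-\chi\|\Delta\mathcal A\|^2\ge S(n,n')\ge0 .$$
Thus $\mathcal A$ is well defined and $(\alpha/\gamma)$-inverse strongly monotone, with $\mathcal A0=0$. Extend it to the whole space by Lemma 2.4.

Run (3.1) on the whole space from $w_0$, with $\gamma\mathcal B=\mathcal A$ and $\sigma\phi\equiv\iota X_0$. If the $n$th iterate is $w_n$, then $u_n=\iota U_n$. By (S2), each block of $\Theta U_n$ lies in its cone $\mathcal K$. Hence $Eu_n=\mathcal EU_n$, and the next iterate is $w_{n+1}$. In particular,

$$\|u_N-\mathcal Tu_N\|^2=\|\Theta U_N\|^2\ge\omega_{p_K}U_{N,p_K}^2/D.\tag{3.10}$$

Fix $\eta\in(0,1/10)$. We say that a scheme has *type $(W,P)$* if the integer interval $[N-W,N]$ has the following property.

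(S3) The sum of the $\alpha_n$ over the interval is at most $\eta$. For every $n$ in it and every $n'\in\{0,\dots,N,*\}\setminus\{n\}$,
$$\omega_{p_K}U_{n,p_K}^2\ge P,\qquad S(n,n')\ge P\,2^{-\sqrt W}.$$

**Step 3. The initial scheme.** Let $k$ be large and put $\omega=\alpha_k$. By (C1), $(k+1)^{-3}\le\omega\le k^{-\nu}$. Take one coordinate $p_0$ of weight $\omega$, and put
$$X_0=1,\qquad B_n=\omega X_n,\qquad W_0=\lfloor\eta/(2\omega)\rfloor,\qquad N=k+W_0\le k^3.$$
Then $S\ge\frac\omega2(\Delta X)^2$, and $X_n,U_n\in[0,1]$. So (S1) and (S2) hold.

For $n\le k$ we have $\alpha_n\ge\omega$, and induction gives $X_n\ge1/2$. For $k\le n\le N$ we have $\alpha_n\le\omega$, so
$$X_n,\,U_n\ge\tfrac12(1-2\omega)^{W_0+1}\ge\tfrac13.$$
Furthermore,
$$\begin{aligned}X_n-X_{n+1}={}&\big[\vartheta+(1-\vartheta)(1-\alpha_n)(1-\omega)\big](X_{n-1}-X_n)\\&+(1-\vartheta)(\alpha_{n-1}-\alpha_n)\big(1-(1-\omega)X_{n-1}\big).\end{aligned}$$
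Hence $\{X_n\}$ is nonincreasing, and $X_n-X_{n+1}\ge(1-\vartheta)\omega n^{-3}\ge k^{-13}$ for $k-1\le n\le N$. Since $W_0$ grows at least like a power of $k$, this scheme has type $(W_0,P_0)$ with $P_0=\omega/9$. Note that $P_0W_0\ge\eta/20$.

**Step 4. Compression.** We claim that there is $W_*\ge3$, independent of $k$, with the following property. From a scheme of type $(W,P)$ with $W\ge W_*$, one can construct a scheme of type $(W',P')$, where

$$W'=\lfloor W^{1/2+\eta}\rfloor,\qquad P'W'=(1-\eta)^5\lambda PW,\tag{3.11}$$

and the new interval lies inside the old one. Below, $o(1)$ refers to $W\to\infty$ and is uniform over all schemes.

*Construction.* Let $\ell=\min\{\omega_*,1/(3+\chi)\}$ and $v=(1-\vartheta)\ell$. Put
$$m=\lfloor(1-\eta)vW\rfloor,\qquad\tau=\lceil W^{(1+\eta)/2}\rceil,\qquad n_0=N-W,\qquad\mathcal I=[n_0,n_0+W'+2\tau].$$
With $\Sigma=v(W'+2\tau+1)+1$, define
$$A_1=P\,2^{-\sqrt W},\qquad A_{i+1}=A_i+\min\{A_i,\lambda P/\Sigma\}.$$
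This sequence doubles until it reaches $\lambda P/\Sigma$, so $A_i\ge(i-\sqrt W-2)\lambda P/\Sigma$. Therefore

$$A_m\ge(1-\eta-o(1))\lambda PW/W',\qquad A_i\ge P'/3\quad(i\ge m/2).\tag{3.12}$$

Add $m$ new coordinates, labelled $1,\dots,m$, on which
$$X_{n,i}=\sqrt{A_i/\ell}\;Y_{n,i},\qquad B_{n,i}=\sqrt{\ell A_i}\,(Y_{n,i}-Y_{n,i-1}),\qquad U_{n,i}=\sqrt{A_i/\ell}\;\widetilde Y_{n,i}.$$
Here $Y_*=0$, and the input $Y_{n,0}$ is $1$ for $n\in\mathcal I$ and $0$ otherwise. For $i\ge1$, we set $Y_{0,i}=0$ and
$$\widetilde Y_{n,i}=(1-\alpha_n)\big((1-\ell)Y_{n,i}+\ell Y_{n,i-1}\big),\qquad Y_{n+1,i}=\vartheta Y_{n,i}+(1-\vartheta)\widetilde Y_{n,i}.$$
Then (3.9) holds. Put $I_K=\{1,\dots,m-1\}$, with weights $\omega_i=\ell(A_{i+1}/A_i-1)\le\ell$. Put $p_{K+1}=m$, with weight $(1-\eta)\ell$, and $I_{K+1}=\emptyset$.

*Verification of (S1).* On the new coordinates, summation by parts gives
$$2\langle\Delta X,\Delta B\rangle=\ell^{-1}\|\Delta B\|^2+A_m(\Delta Y_m)^2-\sum_{i=1}^{m-1}(A_{i+1}-A_i)(\Delta Y_i)^2-A_1(\Delta Y_0)^2 .$$
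If $\Delta Y_0\ne0$, then one of the two times lies in $\mathcal I$, and the old value of $S$ is at least $A_1$ by (S3). So the new value $S'$ always satisfies

$$S'\ge\ell\sum_{i=1}^mA_i(\Delta Y_i-\Delta Y_{i-1})^2+\eta A_m(\Delta Y_m)^2.\tag{3.13}$$

*Verification of (S2).* The new coordinates vanish before time $n_0$. At all times they are nonnegative, with $\widetilde Y_{n,i}\le1$ and $\sum_{i\ge1}\widetilde Y_{n,i}\le\Sigma$. Thus
$$\sum_{i\in I_K}\omega_iU_{n,i}^2=\sum_{i=1}^{m-1}(A_{i+1}-A_i)\widetilde Y_{n,i}^2\le\lambda P.$$
Together with (S3) for the old scheme, this proves (S2).

*Verification of (S3).* Let $T_i$ be the time of the $i$th success in independent trials with success probability $v$, and let $T_0=0$. Put $\overline Y_{n,i}=\mathbb P(n-T_i\in\mathcal I)$. These numbers satisfy the recursion for $Y$ with all $\alpha_n$ replaced by zero. By positivity,
$$\prod_{n_0\le t<n}(1-\alpha_t)\;\overline Y_{n,i}\le Y_{n,i}\le\overline Y_{n,i}.$$
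The variable $T_i$ has mean $i/v$ and variance at most $i/v^2$.

Put $n_1=n_0+\lceil m/v\rceil+\tau$, and end the new scheme at $N'=n_1+W'\le N$. By Chebyshev's inequality, $\overline Y_{n,m-1}$ and $\overline Y_{n,m}$ are $1-o(1)$ for $n_1-1\le n\le N'$. Hence

$$Y_{n,m},\ \widetilde Y_{n,m}\ge1-\eta-o(1),\qquad n_1-1\le n\le N'.\tag{3.14}$$

By (3.12), on this interval
$$\omega_{p_{K+1}}U_{n,p_{K+1}}^2=(1-\eta)A_m\widetilde Y_{n,m}^2\ge P'.$$

It remains to bound $S'(n,n')$ for $n\in[n_1,N']$ and $n'\neq n$. Put $m_2=\lceil m/2\rceil$ and $n_2=n_0+\lfloor3m/(4v)\rfloor$. There are two cases.

*Case 1: $n'\le n_2$ or $n'=*$.* Chebyshev's inequality gives $Y_{n',m}=o(1)$. By (3.14), $|\Delta Y_m|\ge1/2$.

*Case 2: $n'>n_2$.* The sum $\mathcal M_t=\sum_{i>m_2}Y_{t,i}$ satisfies
$$\mathcal M_{t+1}\le\mathcal M_t+v(Y_{t,m_2}-Y_{t,m}).$$
By Chebyshev's inequality again,
$$\sum_{t>n_2}Y_{t,m_2}\le(W'+2\tau+1)\,\mathbb P(T_{m_2}>n_2-n_0-W'-2\tau)=O(W'/W)=o(1).$$
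Sum the inequality for $\mathcal M_t$ between $n$ and $n'$. The sum includes $t=n$ or $t=n-1$, so (3.14) gives $|\mathcal M_n-\mathcal M_{n'}|\ge v/2$.

In both cases, $|\Delta Y_i|\ge v/(2m)$ for some $i>m_2$. By (3.12), (3.13) and the Cauchy–Schwarz inequality,
$$S'(n,n')\ge\frac{P'}{Cm^3}\ge P'\,2^{-\sqrt{W'}}$$
for large $W$. This proves the claim.

**Step 5. Conclusion.** Define $a$ by $(1/2+\eta)^a=(1-\eta)^5\lambda$. By (3.8), we can choose $\eta$ so small that $a<2b$.

Starting from Step 3, apply Step 4 until the length first drops below $W_*$. Let $(W_K,P_K)$ be the resulting type. Since $3\le W_{K-1}$ and $W_0\le k^3$, we have $(1/2+\eta)^{K-1}\ge1/(3\log k)$. By (3.11),
$$P_K\ge\frac{P_0W_0}{W_*}(1/2+\eta)^{aK}\ge C^{-1}(\log k)^{-a}.$$
By (3.10), for every large $k$ we obtain a finite-dimensional problem and a time $N\ge k$ with
$$\|u_N-\mathcal Tu_N\|\ge C^{-1}(\log k)^{-a/2}.$$
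In this problem $\mathcal A0=\mathcal T0=0$. The initial point and the vector $\sigma\phi$ are bounded independently of $k$.

Choose large integers $k_i$ with $\log k_i\ge2^{i^2}$. Rescale the problem for $k_i$ by the factor $2^{-i}$, which preserves the constants of its operators. Take the Hilbert direct sum over $i$ and identify it with $\ell^2$. Denote its data by $\mathcal A,\mathcal T,w_0$ and $\sigma\phi$. There are times $N_i\ge k_i$ with
$$\|u_{N_i}-\mathcal Tu_{N_i}\|\ge C^{-1}(\log N_i)^{-a/2-1/i}.$$

Finally, put $\mathcal B=\gamma^{-1}\mathcal A\circ\Psi$ and $x_0=\Psi^{-1}(w_0)$. Then $\Psi^{-1}(0)$ solves (1.1), and $\Psi(x_n)=w_n$ for all $n$. Condition (C3) holds because $\phi$ is constant and $\delta$ may be decreased. Since $\|u_n-\mathcal Tu_n\|\le C(r(x_n)+\alpha_n)$ and $\alpha_n\le n^{-\nu}$ for large $n$, we obtain (3.7). $\square$

Fix $\kappa>1$, $\gamma>0$ and parameters satisfying (C1) and (C2). Let $b^*$ be the supremum of all $b$ such that $r(x_n)=O((\log n)^{-b})$ for every instance of Problem 3.1 and Algorithm 3.2 satisfying (C3).

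**Corollary 3.5.** *If $\kappa(1+d)\le3/2$, then $b^*=b(\kappa)$. In every case,*
$$b(\kappa)\le b^*\le b(\kappa)+2 .$$
*Both statements remain true if only $\Psi=I$ is allowed.*

*Proof.* Theorems 3.3 and 3.4 give $b(\kappa)\le b^*\le b(\kappa_0)$. The numerator in (1.3) increases with $\kappa$, and $\kappa/2<\kappa_0\le\kappa$. Hence
$$2^{b(\kappa_0)}\le2\big(2^{b(\kappa)}+2^{-b(\kappa)}\big)\le4\cdot2^{b(\kappa)}.\qquad\square$$

**Remark 3.6.** For $\kappa=6/5$, $d=1/4$ and $s=1/8$, we get $b^*\approx1.91$. If $1<\kappa\le1.06$, the formula is exact throughout (C2), because $d<\sqrt2-1$. The right side of (1.3) tends to $2$ as $s$ and $d$ tend to $1/(1+\sqrt{1+\kappa^2})$. For these $\kappa$, the optimal exponent therefore tends to zero at the step-size bound of [15], and no single positive exponent serves for all admissible steps. We have not determined $b^*$ exactly when $\kappa(1+d)>3/2$.

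**Remark 3.7.** The slow decay concerns the last iterate and requires $\kappa>1$. In the notation of Theorem 3.3, the bound $D(M)\le C$ gives $\min_{n\le N}r(x_n)=O(N^{-\nu/2})$ for every $\kappa$.

If $\kappa=1$, then $\vartheta I+(1-\vartheta)E\,\mathcal U$ is nonexpansive. So $\|w_{t+1}-w_t\|$ increases by at most $C/M$ per step for $t\ge N-M$. At one of the last $M^{2/3}$ steps it is at most $CM^{-1/3}$. Hence $\|w_N-w_{N-1}\|\le CM^{-1/3}$, and (3.2) and (3.4) give $r(x_n)=O(n^{-\nu/6})$. On the other hand, $b^*$ tends to the finite number $b(1)$ as $\kappa\downarrow1$.
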